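\documentclass[twocolumn,pre]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\e}{\epsilon}
\newcommand{\D}{\Delta}
\newcommand{\R}{{\cal R}}
\newcommand{\mat}[1]{{\cal #1}}
\newcommand{\avg}[1]{\left\langle{#1}\right\rangle}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{A Short Proof of the Ordering Thresholds in the Raffaelli--Marsili Model of Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the model of Raffaelli and Marsili, an infinite population ranks $S$ alternatives at inverse temperature $\beta$, giving weight $\e$ to conformism and $1-\e$ to random private preferences. We give a short proof of their result that ordering becomes easier as $S$ grows, in the following form. For $\e=1$ the critical point is exactly $\beta=3/(S+1)$. For $\e>2/3$ and any $\beta>0$ the population is polarized for all large $S$, and $\e=2/3$ is the zero temperature threshold for every $S$. If votes need not be transitive, the phase diagram does not depend on $S$. The main step is an exponential moment bound, proved by removing one alternative. We also show that, with transitive votes, the majority is transitive with probability one for every $S$ when $\beta(3\e-2)>10$, and that polarization alone does not guarantee this.
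\end{abstract}

\maketitle

\section{Introduction}

A population that compares $S$ alternatives two at a time may prefer A to B, B to C and C to A, although none of its members does \cite{Cond}. For independent random voters these cycles keep a positive probability in an infinite population \cite{Guilbaud}. It is natural to ask whether imitation removes them. For two alternatives, the competition between imitation and private taste is described by the random field Ising model (RFIM) \cite{SP,Aharony}.

Raffaelli and Marsili \cite{RM} extended this description to spins that are rankings. Their main result is that the transitivity of individual votes makes ordering easier as $S$ grows. They found the critical point $\beta_c=3/(S+1)$ for pure conformism ($\e=1$), the threshold $\e=2/3$ at zero temperature, and polarization at large $S$ whenever $\e>2/3$. They obtained $\beta_c$ by computing a covariance matrix indexed by pairs of alternatives, together with a basis of eigenvectors. This locates the point where the disordered state becomes locally unstable. It does not exclude an earlier jump to a distant minimum of the free energy, and for the global picture they relied on numerical iteration.

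The closest rigorous work is that of Koehler and Mossel \cite{KM}, who treated $\e=1$. They proved $\beta_c=3/4$ for $S=3$ through a detailed analysis of that case. For general $S$ they proved $1/(S-1)\le\beta_c\le 3/(S+1)$. They conjectured that the upper bound is exact, and observed that this would follow from a large deviation estimate for a single random ranking. The strategy of reducing the problem to such an estimate is theirs.

Here we prove a sharp exponential moment bound for all $S$ at once, by an induction that uses only the triangle inequality and calculus in one variable. This gives $\beta_c=3/(S+1)$, which to our knowledge had been proved only for $S\le3$. The threshold $2/3$ and the polarization at large $S$ follow by comparing energy with entropy. The proof is complete at the end of Sec.~\ref{sm}. It needs no diagonalization, no classification of saddle points and no numerical work. We do not rederive the curves and tricritical points computed numerically in Ref.~\cite{RM} for $S=2,3,5$, nor do we claim that the threshold is monotone in $S$ at each $\e<1$.

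We then turn to the probability $P_{\beta,\e}(S)$ of a transitive majority. Ref.~\cite{RM} takes it to be one throughout the polarized phase. We show that this fails for $S=6$, $\e=1$ and $\beta$ just above $3/7$. In its place we prove that $P_{\beta,\e}(S)=1$ for all $S$ when $\beta(3\e-2)>10$, and that for any $\beta>0$ and $\e>2/3$ the fraction of cyclic triples vanishes as $S\to\infty$. Whether $P_{\beta,\e}(S)$ is exactly one for all large $S$ when $0<\beta(3\e-2)\le10$ is not decided here.

\section{Non-interacting population}
\label{ni}

All our vectors are real antisymmetric $S\times S$ matrices unless stated otherwise. They have $K=S(S-1)/2$ free entries, and we put $h\cdot v=\sum_{a<b}h^{ab}v^{ab}$ and $|h|^2=h\cdot h$. A ranking is encoded by $v^{ab}=1$ if $a$ precedes $b$ and $v^{ab}=-1$ if $b$ precedes $a$. Let $\R$ be the set of the $S!$ rankings. A voter who picks $v\in\R$ uniformly has generating function
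\[
M(h)=\avg{e^{h\cdot v}}=\frac1{S!}\sum_{v\in\R}e^{h\cdot v}.
\]

\medskip\noindent{\bf Lemma.} {\em For every $S\ge1$ and every $h$,
\begin{equation}
M(h)\le\exp\left(\frac{S+1}{6}\,|h|^2\right),
\label{bound}
\end{equation}
with strict inequality if $h\ne0$.}

\medskip\noindent{\em Proof.} We use induction on $S$, the case $S=1$ being trivial. Put $d_a=\sum_b h^{ab}$ and $q_a=\sum_b(h^{ab})^2$, and let a bar denote the average over $a=1,\dots,S$. Deleting alternative $a$ leaves a matrix $h_{-a}$ with $|h_{-a}|^2=|h|^2-q_a$.

The pairs containing $a$ contribute $d_a$ to $h\cdot v$ if $a$ is ranked first, and $-d_a$ if it is ranked last. Condition once on the first alternative and once on the last, and average the two identities. With the induction hypothesis this gives
\begin{align}
M(h)&=\overline{\cosh(d_a)\,M(h_{-a})}\nonumber\\
&\le e^{S|h|^2/6}\;\overline{\cosh(d_a)\,e^{-Sq_a/6}}.
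\label{rec}
\end{align}
We must bound the last average by $e^{|h|^2/6}$.

Let $r_a$ be the Euclidean length of the centered row $\sqrt S\,(h^{ab}-d_a/S)_{b=1}^S$, so that $r_a^2=Sq_a-d_a^2$. By antisymmetry the average of these rows is $(-d_b/\sqrt S)_{b=1}^S$. Its length $\sigma$ satisfies $\sigma^2=\overline{d_a^2}$. The triangle inequality and $\sum_aq_a=2|h|^2$ give
\begin{equation}
\overline{r_a}\ge\sigma,\qquad \overline{r_a^2}=2|h|^2-\sigma^2,
\label{rows}
\end{equation}
and in particular $\sigma\le|h|$.

We need two elementary facts. First,
\[
\cosh x\le(1+x^2/3)\,e^{x^2/6},
\]
because the coefficients of $x^{2k}$ are $1/(2k)!$ and $(2k+1)/(6^kk!)$, and $(2k+1)!\ge6^kk!$. Second, $\psi(r)=e^{-r^2/6}-r^2/12$ is decreasing and concave for $r\ge0$. Indeed $\psi''$ is largest at $r=3$, where it equals $\frac23e^{-3/2}-\frac16<0$. Hence $\overline{\psi(r_a)}\le\psi(\sigma)$ by Jensen's inequality and Eq.~(\ref{rows}).

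With $s=\sigma^2/6\le t=|h|^2/6$ we now have
\begin{align*}
\overline{\cosh(d_a)\,e^{-Sq_a/6}}
&\le\overline{(1+d_a^2/3)\,e^{-r_a^2/6}}\\
&\le\sigma^2/3+\psi(\sigma)+\overline{r_a^2}/12\\
&=t+s+e^{-s}\\
&\le 2t+e^{-t}\le e^t.
\end{align*}
The last step is $t\le\sinh t$, which is strict if $h\neq0$. \hfill$\square$

\medskip
The constant is attained to second order. Let $u$ be defined by $u\cdot v=\sum_bv^{1b}$, so that $|u|^2=S-1$. The position of alternative $1$ is uniform, so $u\cdot v$ is uniform on $\{1-S,3-S,\dots,S-1\}$ and has variance $(S^2-1)/3$. Therefore
\begin{equation}
\log M(\lambda u)=\frac{S+1}{6}\,|\lambda u|^2+O(\lambda^4).
\label{sharp}
\end{equation}

\section{Interacting voters}
\label{iv}

We recall the model of Ref.~\cite{RM}. Each of $N$ agents has a private ranking $\D_i$, drawn independently and uniformly from $\R$, and casts a vote $v_i$. In the {\em constrained} case $v_i\in\R$. In the {\em unconstrained} case the $K$ entries of $v_i$ are arbitrary signs. The pairwise majority is given by the signs of $m_N=\frac1N\sum_iv_i$. For $\beta>0$ and $0<\e\le1$, the votes have probability proportional to $e^{-\beta H}$, where
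\[
H=-(1-\e)\sum_{i=1}^N\D_i\cdot v_i-\frac{\e N}{2}|m_N|^2.
\]
The free energy is
\begin{equation}
f(m)=\frac\e2|m|^2-\frac1\beta\Big\langle\log\sum_v e^{\beta[(1-\e)\D+\e m]\cdot v}\Big\rangle_\D,
\label{f}
\end{equation}
with $\D$ uniform on $\R$ and $v$ running over the allowed votes.

The global minimizers of $f$ describe the population, by the following standard argument \cite{EN}. Let $g$ be an independent standard Gaussian vector. Completing the square shows that, given the $\D_i$,
\begin{equation}
m_N+\frac{g}{\sqrt{N\beta\e}}\quad\text{has density}\ \propto e^{-N\beta f_N},
\label{HS}
\end{equation}
where $f_N$ is Eq.~(\ref{f}) with the empirical average over $\D_1,\dots,\D_N$. The logarithms for different $\D$ differ by bounded amounts, so $f_N\to f$ uniformly, almost surely. Since $f$ grows quadratically, the distance from $m_N$ to the set of minimizers tends to zero in probability.

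We call the population {\em paramagnetic} if $0$ is the only minimizer, and {\em polarized} if $0$ is not a minimizer. Note that $f$ is even. Also, $\nabla f(m)=0$ expresses $m$ as an average of votes, so all minimizers have $|m^{ab}|\le1$.

\section{Statistical mechanics of interacting voters}
\label{sm}

Write $\eta=3\e/2-1$, so that $\eta>0$ means $\e>2/3$.

\medskip\noindent{\bf Theorem.} {\em Let $S\ge2$. In the constrained case:

(a) The population is paramagnetic if $\beta\e\le3/(S+1)$. For $\e=1$ it is polarized at all larger $\beta$, so that
\[
\beta_c(\e=1)=\frac3{S+1},
\]
and this transition is continuous.

(b) The population is polarized if $\beta\eta>2(\log S)/S$. Thus, for $\e>2/3$, it is polarized for all large $S$ at fixed $\beta$, and for all large $\beta$ at fixed $S$.

(c) For fixed $S$ and $\e<2/3$ it is paramagnetic for all large $\beta$. So the threshold as $\beta\to\infty$ is $\e=2/3$ for every $S$. There the transition is discontinuous: for fixed $S$, large $\beta$ and all $\e\le3/4$, every nonzero minimizer has an entry larger than $1/8$.

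In the unconstrained case:

(d) The phase diagram is that of $S=2$, for every $S$.}

\subsection{Constrained case}

{\em Proof of (a).} Let $\avg{\cdots|\D}$ be the average over $v\in\R$ with weights proportional to $e^{\beta(1-\e)\D\cdot v}$. After averaging over $\D$, the law of $v$ is invariant under relabeling the alternatives, hence uniform. For $m\ne0$, Jensen's inequality and the Lemma give
\begin{align*}
f(m)-f(0)&=\frac\e2|m|^2-\frac1\beta\avg{\log\avg{e^{\beta\e m\cdot v}|\D}}_\D\\
&\ge\frac\e2|m|^2-\frac1\beta\log M(\beta\e m)\\
&>\frac\e2\left(1-\beta\e\,\frac{S+1}3\right)|m|^2 .
\end{align*}
This proves the first claim. For $\e=1$ the second line is an equality. Then Eq.~(\ref{sharp}) gives $f(\lambda u)<f(0)$ for small $\lambda\neq0$ whenever $\beta>3/(S+1)$. Finally, the minimizers are bounded, and any limit of minimizers as $\beta\to\beta_c$ is a minimizer at $\beta_c$, hence is $0$. \hfill$\square$

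\medskip
{\em Proof of (b).} A sum of $S!$ positive terms lies between its largest term and $S!$ times that term. So
\begin{equation}
f_\infty-\beta^{-1}\log S!\le f\le f_\infty,
\label{sand}
\end{equation}
where
\[
f_\infty(m)=\frac\e2|m|^2-\avg{\max_{v\in\R}\,[(1-\e)\D+\e m]\cdot v}_\D .
\]
Clearly $f_\infty(0)=-(1-\e)K$. For $w\in\R$, the choice $v=w$ gives $f_\infty(w)\le-\e K/2$. Thus
\[
f(0)-f(w)\ge\eta K-\frac{\log S!}\beta\ge K\left(\eta-\frac{2\log S}{\beta S}\right),
\]
since $S!\le S^{S-1}$. \hfill$\square$

\medskip
This shows what transitivity does. Ordering gains an energy of order $S^2$, while a ranking has only an entropy of order $S\log S$ to lose.

\medskip
{\em Proof of (c).} Let $\e\le3/4$ and let $m$ lie in the box $|m^{ab}|\le1/8$. Each entry of $(1-\e)\D+\e m$ off the diagonal has the sign of $\D^{ab}$ and modulus at least $1/8$. In Eq.~(\ref{f}), each $v\ne\D$ then has weight at most $e^{-\beta/4}$ relative to $v=\D$. So the Hessian of $f$ is $\e[\mat I-O(\beta e^{-\beta/4})]$, with a constant depending only on $S$. For large $\beta$ the even function $f$ is strictly convex in the box, which therefore contains no nonzero minimizer.

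Now fix $\e<2/3$. Maximizing over all sign matrices instead of $\R$ gives
\[
f_\infty(m)\ge\sum_{a<b}\left[\frac\e2(m^{ab})^2-\max\{1-\e,\e|m^{ab}|\}\right].
\]
Since $\e x^2/2-\e|x|\ge-\e/2>-(1-\e)$, each term is at least $-(1-\e)$, with equality only if $m^{ab}=0$. So $0$ is the only minimizer of $f_\infty$. By Eq.~(\ref{sand}), the minimizers of $f$ lie in the box for large $\beta$, and hence vanish. \hfill$\square$

\subsection{Unconstrained case}

{\em Proof of (d).} As noted in Ref.~\cite{RM}, the sum over $v$ in Eq.~(\ref{f}) factorizes over pairs. Each $\D^{ab}$ is a fair sign, so $f(m)=\sum_{a<b}f^{(2)}(m^{ab})$, where $f^{(2)}$ is the free energy for $S=2$, that of the RFIM. Thus $m$ minimizes $f$ exactly when each entry minimizes $f^{(2)}$. \hfill$\square$

\medskip
This completes the proof of the Theorem.

\section{$P(S)$ with interacting voters}
\label{ps}

Let $P_{\beta,\e}(S)$ be the limit, along odd $N$, of the probability that the signs of $m_N$ form a ranking, averaged over the $\D_i$. We take $S\ge3$.

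Suppose first that the population is paramagnetic and that the Hessian $\e(\mat I-\beta\e\mat J)$ of $f$ at $0$ is positive definite. Here $\mat J$ is the covariance of $v$ under $\avg{\cdots|\D}$, averaged over $\D$. Put $\mat Q=(\mat I-\beta\e\mat J)^{-1}$, and let $\mat B$ be the covariance of $\avg{v|\D}$. Then $z=\sqrt N\,m_N$ converges in law to a centered Gaussian with covariance
\begin{equation}
\mat Q\mat J+\mat Q\mat B\mat Q.
\label{cov}
\end{equation}
This is the Gaussian law of Ref.~\cite{RM}, where it is written through the inverse matrix.

To prove it, put $y_N=N^{-1/2}\sum_i\avg{v|\D_i}$, which is asymptotically a centered Gaussian with covariance $\mat B$. The Hessians of $f_N$ converge uniformly to that of $f$, so, uniformly in $m$,
\[
f_N(m)-f_N(0)=f(m)-f(0)-\frac{\e\,y_N\cdot m}{\sqrt N}+o(1)|m|^2.
\]
Our assumptions give $f(m)-f(0)\ge c|m|^2$ for some $c>0$. Rescale Eq.~(\ref{HS}) by $\sqrt N$ and use dominated convergence. Given the $\D_i$, the vector $z+g/\sqrt{\beta\e}$ is asymptotically Gaussian with mean $\mat Qy_N$ and covariance $\mat Q/(\beta\e)$. Dividing out the characteristic function of the added noise leaves the covariance $(\mat Q-\mat I)/(\beta\e)=\mat Q\mat J$. Averaging over $y_N$ gives Eq.~(\ref{cov}).

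\subsection{Constrained case}

\noindent{\bf Proposition 1.} {\em Let $\e=1$ and $S\ge4$. If $\beta$ is below and close enough to $3/(S+1)$, then $P_{\beta,1}(S)>P_{\beta,1}(S')$ for all $3\le S'<S$.}

\medskip\noindent{\em Proof.} For a uniform ranking, disjoint pairs are uncorrelated and $\avg{v^{ab}v^{ac}}=1/3$ for distinct $a,b,c$. Hence $3\avg{(h\cdot v)^2}=|h|^2+\sum_ad_a^2$, that is,
\begin{equation}
3\mat J=\mat I+DD^T,\qquad (D\xi)^{ab}=\xi_a-\xi_b ,
\label{J}
\end{equation}
for $\xi\in\mathbb R^S$. Here $DD^T/S$ is the orthogonal projection onto the range of $D$, which gives the familiar splitting into Borda and cyclic parts \cite{Zwicker}. For $\beta<\beta_c$, part (a) lets us apply Eq.~(\ref{cov}) with $\mat B=0$. The covariance is
\[
\frac{\mat I+\kappa^2DD^T}{3-\beta},\qquad\kappa^2=\frac1{1-\beta/\beta_c}.
\]
So in the limit the majority is given by the signs of $g^{ab}+\kappa(\xi_a-\xi_b)$, with $g$ and $\xi$ independent standard Gaussian vectors. The probability that these signs are transitive is continuous in $\kappa$, is less than one, and tends to one as $\kappa\to\infty$. As $\beta\uparrow3/(S+1)$, $\kappa$ diverges for $S$ and has a finite limit for each $S'<S$. \hfill$\square$

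\medskip\noindent{\bf Proposition 2.} {\em Let $\e>2/3$. For every $\beta>0$, with probability tending to one as $N\to\infty$, the majority is cyclic on a fraction at most $3\log S/(\beta\eta S)$ of the triples. If $\beta\eta>5$, then $P_{\beta,\e}(S)=1$ for every $S$.}

\medskip\noindent{\em Proof.} Every average $m$ of rankings obeys
\begin{equation}
m^{ac}+m^{cb}+m^{ba}\le1 .
\label{tri}
\end{equation}
For a joint law of $(\D,v)$ on $\R\times\R$ with $\D$ uniform, define
\[
F=-(1-\e)\,{\sf E}[\D\cdot v]-\frac\e2|{\sf E}v|^2-\frac1\beta\Ent(v|\D),
\]
where $\Ent$ is Shannon entropy. By the Gibbs variational principle, $f(m)$ is the minimum of $F+\frac\e2|m-{\sf E}v|^2$ over such laws. So each minimizer $m$ of $f$ equals ${\sf E}v$ for a law that minimizes $F$.

Fix such a law and put $t_{ab}=1-|m^{ab}|$. As ${\sf E}\D^{ab}=0$, we have
\[
{\sf E}[\D^{ab}v^{ab}]\le\min_{\pm}{\sf E}|v^{ab}\pm1|=t_{ab}.
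\]
Also $(m^{ab})^2\le1-t_{ab}$. So the pair $ab$ contributes at least $-\e/2+\eta t_{ab}$ to the first two terms of $F$. A pair whose order is deterministic contributes exactly $-\e/2$.

Comparison with a constant vote gives
\[
\beta\eta\sum_{a<b}t_{ab}\le\log S!<(S-1)\log S.
\]
The strict bound also holds for $m_N$, with probability tending to one. By Eq.~(\ref{tri}), the three values of $t$ on a cyclic triple sum to at least $2$. So the fraction of cyclic triples is at most $3/2$ times the mean of $t_{ab}$, which proves the first claim.

For the second we split the alternatives around a pivot, as in the rank aggregation algorithm of Ref.~\cite{ACN}. Fix $c$, let $U=\{a\ne c:m^{ac}\ge0\}$, and let $L$ contain the remaining alternatives other than $c$. Let $v'$ list $U$, then $c$, then $L$, keeping the order of $v$ within each group. Let $T$ be the sum of $t_{ab}$ over the pairs that meet two groups. These pairs are deterministic in $v'$, and the others are unchanged. Moreover $v$ is determined by $v'$ and the word $W$ that records which group occupies each position of $v$. Minimality of $F$ therefore gives
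\begin{equation}
\beta\eta\,T\le\Ent(W).
\label{pivot}
\end{equation}

Let $Y$ be the number of inversions of $W$, which is the number of pairs on which $v$ and $v'$ differ. A pair containing $c$ is inverted with probability equal to half its value of $t$. For $a\in U$ and $b\in L$ the probability is $t_{ab}/2+\max\{0,m^{ba}\}$, and Eq.~(\ref{tri}) gives $m^{ba}\le t_{ac}+t_{cb}-1\le t_{ac}t_{cb}$. Thus
\[
{\sf E}Y\le\frac T2+\sum_{a\in U}t_{ac}\sum_{b\in L}t_{cb}\le\frac{(1+T)^2}4.
\]
MacMahon's formula for inversions of words \cite{Stanley} reads here
\[
\sum_Wq^{Y}=\frac{1-q^S}{1-q}\prod_{j=1}^{|U|}\frac{1-q^{|L|+j}}{1-q^j},
\]
where the sum is over all words with these three group sizes. Put $q=e^{-\theta}$ with $\theta>0$ and drop the numerators. The logarithm of the sum is at most
\[
\frac1{e^\theta-1}+\sum_{k\ge1}\frac1{k(e^{k\theta}-1)}\le\frac{1+\pi^2/6}\theta<\frac4\theta .
\]
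The Gibbs principle now gives $\Ent(W)\le\theta\,{\sf E}Y+4/\theta$. Taking $\theta=4/(1+T)$ in this bound and using Eq.~(\ref{pivot}), we get $\beta\eta T\le2(1+T)$.

If $\beta\eta>5$, it follows that $T<2/3$. Since $c$ was arbitrary, $|m^{ab}|>1/3$ for all $a\neq b$, and Eq.~(\ref{tri}) excludes every cyclic triple. So the compact set of minimizers lies in the open set of matrices whose signs form a ranking. \hfill$\square$

\medskip\noindent{\bf Proposition 3.} {\em Let $\e=1$ and $S=6$. If $\beta$ is above and close enough to $3/7$, the population is polarized but $P_{\beta,1}(6)<1$.}

\medskip\noindent{\em Proof.} Polarization is part (a) of the Theorem. Put $1/\beta=7/3-\tau^2$ and $h=\beta m=D\xi+\zeta$, with $\sum_a\xi_a=0$ and $D^T\zeta=0$. Let $p_k=\sum_a\xi_a^k$.

For uniform $v$ we have $D\xi\cdot v=\sum_a\xi_aX_a$, where $X$ is a uniform permutation of $(\pm1,\pm3,\pm5)$. Its fourth cumulant is a symmetric quartic form in $\xi$, hence a combination of $p_2^2$ and $p_4$. The fourth cumulants of $X_1$ and $X_1-X_2$ are $-518/3$ and $-4032/5$, which fixes the form as $-84p_2^2-\frac{1176}5p_4$. By Eq.~(\ref{J}), the function $G=\beta[f(m)-f(0)]$ has the expansion
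\begin{align*}
G={}&-3\tau^2p_2+\tfrac72p_2^2+\tfrac{49}5p_4+(1-\tau^2/2)|\zeta|^2\\
&+O(|\zeta||h|^3+|h|^6).
\end{align*}
At a minimizer $G\le0$, and $h\to0$ as $\tau\to0$ by part (a). Absorbing the error terms gives $p_2^2+|\zeta|^2=O(\tau^2p_2)$, so $\xi=O(\tau)$ and $\zeta=O(\tau^2)$.

Substitute $(\tau\xi,\tau^2\zeta)$ for $(\xi,\zeta)$. Then $G/\tau^4$ extends analytically to $\tau=0$, where it equals
\[
-3p_2+\tfrac72p_2^2+\tfrac{49}5p_4+|\zeta|^2 .
\]
In the variables $\xi_a^2$ this is a symmetric, strictly convex quadratic, minimized when all of them equal one positive constant. So it has twenty minimizers, all nondegenerate, one for each choice of three positive and three negative coordinates.

By the implicit function theorem and symmetry, for small $\tau>0$ the minimizers of $G$ are the unique critical points near these twenty points, and they remain nondegenerate. By uniqueness, each is invariant under permutations within its two triples. Hence $m^{ab}=0$ within each triple.

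Condition on $m_N$ being near one such minimizer $m$. The expansion that gave Eq.~(\ref{cov}), now made around $m$, shows that $\sqrt N(m_N-m)$ is asymptotically a centered Gaussian with covariance $(\mat I-\beta\mat J_m)^{-1}\mat J_m$. Here $\mat J_m$ is the covariance of $v$ under the weights $e^{\beta m\cdot v}$. It is positive definite because $\mat J$ is and the weights are positive. So a tied triple is cyclic with positive limiting probability. \hfill$\square$

\subsection{Unconstrained case}

For $\e=1$ the Gibbs measure is a product over the $K$ pairs, and each factor is symmetric under a change of sign. The pairwise majorities are therefore independent fair signs, and
\[
P_{\beta,1}(S)=S!\,2^{-S(S-1)/2}
\]
for every $\beta$. This decreases with $S$, in contrast with Propositions 1 and 2.

\section{Conclusions}

The ordering thresholds of Ref.~\cite{RM} follow from two properties of a single ranking. Its generating function obeys Eq.~(\ref{bound}), which fixes $\beta_c=3/(S+1)$ at $\e=1$. Its entropy is at most $\log S!$, which forces polarization at large $S$ whenever $\e>2/3$. Without the constraint on votes, the phase diagram does not depend on $S$.

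Polarization is weaker than a transitive majority, because the population may agree on groups of alternatives while leaving ties inside them. With transitive votes, such ties are absent for every $S$ when $\beta(3\e-2)>10$. Whether they persist for arbitrarily large $S$ at small fixed $\beta$ and $\e>2/3$ remains open.

\end{document}
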